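# The Value of Reactive Frequency Hopping in Large Multi-User Anti-Jamming Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the anti-jamming game of Im and Lee, $n$ users share $M$ channels, a jammer scans $m$ channels per slot, and every hop lands on a uniformly random channel. We ask how much a better choice of destination can gain. For $n\le M$ and reactive policies, which hop only when jammed or blocked, we show that the minimax long-run loss per user is asymptotic to $2m/(M+n)$ times the cost of one jam, as $n$ and $M/m$ grow. The lower bound holds even for centrally coordinated users with unlimited memory and a common secret key. It is enforced by a sweep that redraws the phase of a channel after each jam. When $n$ divides $M$, splitting the band into private sub-bands attains the bound. At other loads, a coordinated policy that refills vacated channels after an M/D/1 waiting time does so. As the load approaches one in this limit, these policies have a loss smaller by an unbounded factor than that of every policy with uniform destinations, reactive or not.

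## I. Introduction

Frequency hopping protects a wireless network against a jammer that can search only part of the band at a time. A hopping policy makes two decisions: when to leave a channel, and where to go. Reactive policies leave only when forced to, whereas proactive policies also leave in anticipation of an attack [2], [3].

Game-theoretic work on scanning jammers has concentrated on the first decision. Wu et al. [4] derived a threshold rule for one user facing a sweep, and Hanawal et al. [5] added rate adaptation. Im and Lee [1] treated many users that can collide. Within a Markov decision model, they obtained an equilibrium between a $K$-staying policy and the basic sweep. Their users always hop uniformly over the whole band. They also observed that a fixed sweep can be learned, and that restarting the whole sweep after each detection weakens it when there are several users.

The second decision matters in a multi-user network. Uniform destinations cause collisions, while destinations that avoid collisions are easier to predict. Hopping sequences that limit both mutual interference and jamming were designed in [6], in a combinatorial model. To our knowledge, the best achievable loss in the game of [1] with free choice of destination was not known, even for reactive policies.

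We determine this loss for reactive policies. Let $\rho=n/M\le1$ be the load, let $T=M/m$, and let $\Lambda$ be the cost of one jam. The loss is the long-run shortfall from uninterrupted communication, averaged over the users. Our contributions are the following.

- **Lower bound.** As $n,T\to\infty$, one jamming strategy forces a loss of at least $(1-o(1))\,2\Lambda m/(M+n)$ on every reactive policy, however the users coordinate or learn. For $m=1$ and collision-free reactive policies that ignore elapsed time, the bound is exact for all $n\le M$.
- **Matching policies.** When $n$ divides $M$, a fixed public division of the band attains this value, with no signalling between users. A coordinated policy attains it asymptotically at the remaining loads.
- **Comparison with [1].** As $T\to\infty$ at fixed load, every policy with uniform destinations has a worst-case loss of order at least $1/((1-\rho)T)$. This includes all $K$-staying policies. The optimal reactive loss stays below $2\Lambda/T$.

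Several ingredients are borrowed. Periodic inspection with a random phase is familiar from timing and patrolling games [8], [9], and randomized minimax inspection schedules were studied in [7]. Lemma 1 adapts the description-length argument of adaptive data analysis [10]. The new step is to couple $M$ inspection problems through a fixed number of users and a fixed scanning budget, and to solve the resulting game from both sides.

Section II states the problem. Section III solves a special case exactly. Sections IV and V prove the general lower and upper bounds. Section VI compares the result with uniform hopping, and Section VII concludes.

## II. Problem Statement

### A. User model

There are $M$ channels and $n\le M$ sender-receiver pairs, called users. In each slot, a user that communicated on a channel in the previous slot and stayed there is its *incumbent*. All other users are *newcomers*; in the first slot, everyone is. An incumbent is *active*, meaning that it transmits. On a channel without an incumbent, a collision avoidance protocol activates at most one newcomer, and it always activates a lone newcomer. Both protocols of [1] have these properties. The remaining users are *inactive*.

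A jammed or inactive user must hop at the end of the slot. Any other hop is *voluntary*. As in [1], a hop may land on the channel just left, and it is charged in that case too.

We depart from [1] by allowing any rule for the destinations. A *policy* may use the slot number, the past actions and outcomes of all users, and common randomness hidden from the jammer. It is *reactive* if it makes no voluntary hop. It is *collision-free* if it never puts two users on one channel. The minimal hopping policy of [1] is the reactive policy with uniform destinations.

### B. Jammer model

In each slot the jammer scans at most $m$ channels, where $m$ divides $M$. An active user on a scanned channel is jammed. The jammer chooses its scans from their past results and from private randomness. The users do not notice scans of silent channels. This is the jammer of [1], except that it may leave scans unused.

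### C. Loss

As in [1], a successful slot earns $R>0$, a jammed slot earns $-L<0$, and a hop costs $C>0$. Let $J$, $I$ and $V$ be the numbers of jams, inactive user-slots and voluntary hops in the first $t$ slots. A bar denotes expectation. With $\Lambda=R+L+C$, the total reward is $nRt-\Lambda J-(R+C)I-CV$. We define the loss and its target value by

$$
\ell=\limsup_{t\to\infty}\frac{\Lambda\bar J+(R+C)\bar I+C\bar V}{nt},
\qquad
\ell_0=\frac{2\Lambda m}{M+n}=\frac{2\Lambda}{(1+\rho)T}.
$$

The users minimize $\ell$ as a team, and the jammer maximizes it.

A *session* is a maximal run of slots in which one user is active on one channel without hopping. It ends with a jam or a voluntary hop. Terms written $O(1)$ do not depend on $t$ or on the opponent's strategy. Table I summarizes the strategies used below.

**Table I: Strategies**

| Strategy | Rule |
|---|---|
| Band splitting | Each user owns $\lfloor M/n\rfloor$ channels and hops uniformly among them when jammed. |
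| Delayed return | Each vacated channel draws a random delay. Jammed users fill the channels whose delays expire first. |
| Random-phase sweep | Each channel is scanned periodically. After a jam, the phase of that channel alone is redrawn. |

## III. Exact Value for Clock-Free Users

Under *band splitting*, the users receive disjoint sets of $B=\lfloor M/n\rfloor$ channels, which may be known to the jammer. Each user starts on a uniformly random channel of its set. It redraws its channel uniformly from the set whenever it is jammed.

**Theorem 1.** *Under band splitting, $I=V=0$ and $\bar J\le 2mt/(B+1)$ for every jamming strategy and every $t$. In particular, $\ell\le\ell_0$ if $n$ divides $M$, and $\ell\le(1+\rho)\ell_0$ in general.*

*Proof.* Consider one user. Let $r$ be the number of its channels that have been scanned and found silent since its last hop. Given the jammer's information, the user is uniform on the other $B-r$ channels. Suppose that $d$ of these are scanned in the next slot. With probability $d/(B-r)$, the user is jammed and $r$ returns to zero. Otherwise $r$ increases by $d$. The expected increase of $(B+1)\cdot(\text{number of jams})+r$ is therefore

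$$
\frac{d}{B-r}(B+1-r)+\Big(1-\frac d{B-r}\Big)d
=2d-\frac{d(d-1)}{B-r}\le 2d .
$$

Initially $r=0$, and always $r\ge0$. Summing over slots and users gives $(B+1)\bar J\le2mt$. The last claim follows from $B+1>1/\rho$. ∎

Band splitting appears wasteful, since it tells the jammer where to look for each user. The next theorem shows that a large class of policies can do no better.

Call a collision-free reactive policy *clock-free* if its choices depend only on the users' randomness and the ordered list of jams so far, and not on the slots in which the jams occurred. Band splitting is clock-free when $m=1$.

**Theorem 2.** *Let $m=1$ and $n\le M$. There is a jamming strategy against which every clock-free policy has $\ell=\ell_0$. Hence, if $n$ divides $M$, band splitting is exactly optimal among clock-free policies.*

*Proof.* Give each channel $c$ an independent uniform phase $\varphi_c\in[0,1)$. Schedule scans of $c$ at the virtual times $x>0$ with $x\equiv\varphi_c\pmod 1$. Perform the scans in order of virtual time, one per slot. After a jam on $c$, redraw $\varphi_c$.

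The list of jams and their virtual times depend only on the users' randomness and on those phase draws under which a session has begun. Every session ends with a jam, which replaces the phase. Each new session therefore meets a draw that has not yet influenced the users. It follows that the virtual lengths of the sessions, in the order in which they start, are independent and uniform on $(0,1)$.

By virtual time $x$, the sessions begun have total length between $nx$ and $nx+n$. By the strong law of large numbers, there have been $(2n+o(1))x$ jams.

Consecutive scans of a channel are one unit apart, except after a jam, when the gap is a new uniform variable $U'$. The number of scans by virtual time $x$ is thus

$$
Mx+\sum_{\text{jams}}(1-U')+O(1)=(M+n+o(1))x .
$$

So $J/t\to2n/(M+n)$ almost surely, and also in mean, since $J/t\le1$. ∎

## IV. Lower Bound for General Users

Users with a clock can count the slots between jams. These counts carry information about the phases of silent channels, so the independence used in Theorem 2 fails. We will group the scans into long steps whose lengths are the only source of such information. The following lemma shows that the lengths reveal little. Section V uses it again with the roles of the players exchanged.

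Consider a countable family of independent integer-valued random variables, called *labels*. A deterministic procedure writes a finite *transcript*. The transcript so far determines whether the procedure stops and, if not, which entry it requests next. There are three kinds of entry.

1. *The opening of the next step $k$.* This entry is a size $N_k$, taken from a fixed set of at most $q$ values, where $q\ge2$. Both $N_k$ and a set $A_k$ of at most $N_k$ channels are functions of the labels and the transcript so far. The channels of $A_k$ receive distinct positions in $[1:N_k]$, uniformly and with new randomness. Only $N_k$ is written.
2. *The answer to a question about one label,* that is, the value of a function of that label.
3. *A position* not yet written, for a channel that the transcript shows to be in $A_k$, where $k$ is the current step.

The *blind law* of an answer is obtained by conditioning the label only on the earlier answers about that same label. Let $H\ge1$ be the number of steps opened.

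**Lemma 1.** *Give each answer a score $w$, determined by the transcript up to that answer, such that $e^{w}$ has mean at most one under the blind law. If the total score $W$ is bounded, then $\bar W\le 2\bar H\ln q$.*

*Proof.* Fix a complete transcript $\omega$ of positive probability. Let $Q(\omega)$ be the product of the blind probabilities of its answers and of one factor $1/(N_k-r)$ for each position. Here $r$ is the number of positions written earlier in the same step.

By independence, the product of the blind probabilities is the probability that the labels agree with all the answers in $\omega$. Given labels that agree with both the answers and the sizes, the sets $A_k$ are fixed. The positions then agree with $\omega$ with probability equal to the product of the remaining factors. Dropping the requirement on the sizes gives $P(\omega)\le Q(\omega)$.

Now fix a sequence $z$ of sizes. Consider the experiment that reads the sizes from $z$, draws each answer from its blind law, and draws each position uniformly among the unused ones. The experiment is abandoned if $z$ runs out or an impossible transcript arises. A transcript $\omega$ with sizes $z$ has probability $Q(\omega)$ in this experiment. The exponential of the running score is a nonnegative supermartingale there, so

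$$
\sum_{\omega\text{ with sizes }z}P(\omega)e^{W(\omega)}\le1 .
$$

There are at most $q^h$ size sequences of length $h$. Hence $E[e^Wq^{-2H}]\le\sum_{h\ge1}q^{-h}\le1$, and Jensen's inequality completes the proof. ∎

We now define the *random-phase sweep* with an integer period $\tau$, where $2\le\tau\le\sqrt T$. Put $b=m\lfloor T/\tau^2\rfloor$, so that $M/(2\tau^2)\le b\le M/\tau^2$. Each channel has an independent uniform phase in $\mathbb Z_\tau$, which is redrawn after every jam on that channel.

When step $k$ opens, let $A_k$ be the set of channels whose phase is $k \bmod \tau$. Let $N_k$ be the least multiple of $b$ that exceeds $|A_k|$. The jammer gives the channels of $A_k$ distinct uniformly random positions in $[1:N_k]$. It then scans $m$ consecutive positions per slot, leaving empty positions unused. Step $k$ therefore lasts $N_k/m\ge1$ slots.

**Theorem 3.** *Suppose that $2\le\tau\le\sqrt T$ and $\tau^3\ln\tau\le n$. Against the random-phase sweep, every policy satisfies*

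$$
(1+\rho)\bar J+2\bar V+\frac2\tau\bar I\ \ge\ \Big(1-\frac7\tau\Big)2\rho mt-O(1). \tag{1}
$$

*If also $\tau\ge2\Lambda/(R+C)$, then every reactive policy has $\ell\ge(1-7/\tau)\ell_0$.*

*Proof.* Let $H$ be the step that contains slot $t$. We bound $\bar H$ from below by counting scans, and from above by counting sessions.

*Scans.* Consecutive steps in which a given channel is scheduled are $\tau$ apart, unless it is jammed in the earlier one. In that case they are $U'$ apart, where $U'$ is uniform on $[1:\tau]$ and is drawn after the jam. Hence

$$
\sum_{k\le H}|A_k|\le M+\frac{MH}{\tau}+\sum_{\text{jams}}\Big(1-\frac{U'}\tau\Big).
$$

The last sum has mean at most $\bar J/2$. Since $mt\le\sum_{k\le H}N_k$ and $N_k\le|A_k|+M/\tau^2$,

$$
mt\le M+\frac{\bar J}2+\frac{M(\tau+1)}{\tau^2}\bar H. \tag{2}
$$

*Sessions.* For a session that starts in step $k$, define $U\in[1:\tau]$ by requiring $k+U$ to be congruent to the current phase of its channel. The phase cannot change before the session ends. The session therefore ends by step $k+U$, and it meets at most $U+1$ steps.

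Call a session *fresh* if it is the first on its channel since the current phase was drawn. Let $F$ and $F'$ count the fresh and the other sessions begun by slot $t$. A session that is not fresh directly follows, on its channel, a session that ended voluntarily. Thus $F'\le V$. Also $F+F'\le J+V+n$, so

$$
F+2F'\le J+2V+n. \tag{3}
$$

In each completed step, each user either is in a session at some time or is inactive for at least one slot. Therefore

$$
n(H-1)\le I+\sum_{\text{fresh}}(U+1)+(\tau+1)F'. \tag{4}
$$

*Applying Lemma 1.* Fix the randomness of the users and of the collision avoidance protocol. Take the successive phases of all channels as labels. The transcript records:

- $N_k$, when step $k$ opens;
- the phase of the channel, when a fresh session starts;
- the position of a channel of $A_k$, when it first carries an active user in step $k$.

The transcript shows whether such a channel belongs to $A_k$. Indeed, the channel has not yet been jammed in step $k$, so its phase is the one it had at the opening, and that phase has been recorded. The transcript thus determines all jams and all actions of the users. It stops at slot $t$. The sizes take at most $2\tau^2+1\le\tau^4$ values.

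Under the blind law, the variable $U$ of a fresh session is uniform on $[1:\tau]$. Hoeffding's lemma [11] gives

$$
E\,e^{\theta(U-(\tau+1)/2)}\le e^{\theta^2\tau^2/8}.
$$

With $\theta=8/\tau^2$, the score $w=\theta\,(U-(\tau+3)/2)$ is therefore admissible. Apply Lemma 1 with $q=\tau^4$ and average over the fixed randomness. This gives

$$
E\sum_{\text{fresh}}U\ \le\ \frac{\tau+3}2\bar F+\bar H\tau^2\ln\tau\ \le\ \frac{\tau+3}2\bar F+\frac n\tau\bar H .
$$

*Combining the bounds.* With (3) and (4), we obtain

$$
\Big(1-\frac1\tau\Big)n\bar H\le\bar I+\frac{\tau+5}2(\bar J+2\bar V)+O(1).
$$

Substitute this into (2), multiply by $2\rho$, and put $\kappa=\frac{(\tau+1)(\tau+5)}{\tau(\tau-1)}$. Then

$$
2\rho mt\le\rho\bar J+\kappa\Big(\bar J+2\bar V+\frac2\tau\bar I\Big)+O(1).
$$

Since $1\ge1/\kappa\ge1-7/\tau$, inequality (1) follows.

Finally, if $V=0$ and $R+C\ge2\Lambda/\tau$, then $\Lambda\bar J+(R+C)\bar I$ is at least $\Lambda/(1+\rho)$ times the left side of (1). ∎

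**Remark 1.** The jammers of [1] do not give this bound when $\rho<1$. Suppose that each user always returns to its own fixed channel. Against $G$-memory jamming, including the basic sweep, the loss is then $\Lambda/T=(1+\rho)\ell_0/2$. Against the reactive sweep with $m=1$, a jam occurs once per $(M+1)/(n+1)$ slots on average, which gives asymptotically the same loss. Redrawing only the phase of the jammed channel penalizes a returning user and preserves the progress of the sweep elsewhere.

## V. Optimal Policy at General Load

Band splitting leaves channels unused when $n$ does not divide $M$. For $n>M/2$, it allows every scan to be a jam. To remove this defect, we copy the way in which it reuses channels.

When $B=1/\rho$, each hop returns to a given channel of the sub-band with probability $\rho$. Against the jammer of Theorem 2, the absence from a channel is thus a geometric sum of uniform session lengths. This distribution makes sense for every $\rho\in(0,1)$.

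Fix an integer $\tau\ge3$ and define the *delay*

$$
X=1+U_1+\dots+U_\nu,\qquad P(\nu=i)=\rho(1-\rho)^i\quad(i\ge0),
$$

where the $U_i$ are uniform on $[1:\tau]$ and all the variables are independent. Its mean is

$$
\mu=1+\frac{(1-\rho)(\tau+1)}{2\rho}.
$$

By the Pollaczek–Khinchine formula, $(X-1)/\tau$ is a discrete version of the stationary waiting time in an M/D/1 queue with utilization $1-\rho$. We need only the following property, which says that the jammer can raise its chance of success above $\rho$ only by arriving late.

**Lemma 2.** *For integers $0\le s\le x$, let*

$$
Y=\mathbf 1\{X\le x\}\Big(1-\frac{1-\rho}\tau\min\{x-X,\tau\}\Big).
$$

*Then $0\le Y\le1$ and $E[Y\mid X>s]\le\rho$.*

*Proof.* The range of $Y$ is clear. If $x=0$, then $Y=0$, so assume $x\ge1$. Let $S(y)=P(X>y)$. Conditioning on $\nu\ge1$ and on $U_1$ gives

$$
S(x)=\frac{1-\rho}\tau\sum_{y=x-\tau}^{x-1}S(y).
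$$

We can also write

$$
Y=\mathbf 1\{X\le x\}-\frac{1-\rho}\tau\sum_{y=x-\tau}^{x-1}\mathbf 1\{X\le y\}.
$$

For every $y$ we have $P(s<X\le y)\ge S(s)-S(y)$. Hence

$$
E[Y;\,X>s]\le S(s)-S(x)-\frac{1-\rho}\tau\sum_{y=x-\tau}^{x-1}\big(S(s)-S(y)\big)=\rho S(s).\qquad∎
$$

The *delayed-return policy* is run by a coordinator. The users start on channels $1,\dots,n$. Every other channel draws an independent delay $X$ and is *due* at step $X$.

When step $k$ opens, the set $A_k$ of channels due at $k$ is put in uniformly random order. The next $N_k=|A_k|$ jammed users are sent to these channels in that order. Each channel that they vacate draws a new delay $X$ and becomes due at step $k+X$. Step $k+1$ opens as soon as $A_k$ is used up, which is immediately if $A_k$ is empty. Users jammed in the same slot are processed in order of channel index.

The steps are thus driven by jams. At every opening, exactly $n$ channels are assigned to users and $M-n$ are waiting. The policy is reactive and collision-free.

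**Theorem 4.** *Suppose that $\tau\ge3$, $M-n\ge n/\tau$ and $16\tau^3\ln(M+1)\le n$. Against every jamming strategy, the delayed-return policy has*

$$
\ell\le\frac{\tau+1}{\tau-2}\,\ell_0 .
$$

*Proof.* Let $H$ be the number of steps opened by the end of slot $t$. A delay $X$ keeps its channel waiting at $X$ openings. So $(M-n)H$ is at most the sum of the $M-n+J$ delays drawn. By Wald's identity,

$$
\bar H\le\mu+\frac{\mu}{M-n}\bar J. \tag{5}
$$

*Applying Lemma 1.* Fix the jammer's randomness, and take the delays as labels. The transcript records each $N_k$, so $q=M+1$.

Consider a slot that begins during step $k$. Take any scanned channel whose latest delay $X$ has not been disclosed. Suppose that this delay was drawn in step $k_0$, with $k_0=0$ for an initial delay, and put $x=k-k_0$. If $X>x$, the transcript records only this fact. If $X\le x$, it *discloses* $X$. If $X=x$, it also records the position of the channel in $A_k$.

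These entries determine the result of each scan:

- an initial channel of a user is occupied until its first jam;
- a channel due before step $k$ is occupied, and one due after step $k$ is silent;
- a channel due at step $k$ is occupied exactly when its position is at most the number of jams already processed in that step.

The transcript therefore determines all the jammer's actions.

Earlier answers about an undisclosed delay say only that $X>s$, for some $0\le s\le x$. Give the new answer the score $w=\theta Y-\rho/\tau$, where $Y$ is as in Lemma 2 and $\theta=\ln(1+1/\tau)$. Since $e^{\theta Y}\le1+Y/\tau$, Lemma 2 shows that this score is admissible. There are at most $mt$ answers, and $\theta\ge1/(\tau+1)$. Lemma 1, averaged over the jammer's randomness, gives

$$
E\sum Y\le\Big(1+\frac1\tau\Big)\rho mt+2(\tau+1)\ln(M+1)\,\bar H. \tag{6}
$$

*Counting jams.* Apart from the first jam on each of the $n$ initial channels, distinct jams correspond to distinct disclosed delays.

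At a disclosure, $x-X$ is the number of openings since the channel was filled, or zero if it is still waiting. The channel was assigned to a user at each of these openings. No pair of a channel and an opening is counted twice. Hence the sum of $x-X$ over all disclosures is at most $nH$. By the definition of $Y$,

$$
J\le n+\sum Y+\frac{1-\rho}\tau\,nH. \tag{7}
$$

*Combining the bounds.* Take expectations in (7), and substitute (6) and (5). On the right, $\bar J$ appears with two coefficients. The first is

$$
\frac{(1-\rho)n}{\tau}\cdot\frac\mu{M-n}=\frac{\rho\mu}\tau=\frac{1-\rho}2+\frac{1+\rho}{2\tau}.
$$

For the second, note that $\frac\mu{M-n}=\frac1{M-n}+\frac{\tau+1}{2n}\le\frac{2\tau}n$. Therefore

$$
2(\tau+1)\ln(M+1)\frac\mu{M-n}\le\frac{8\tau^2\ln(M+1)}n\le\frac{1+\rho}{2\tau}.
$$

It follows that

$$
\frac{1+\rho}2\Big(1-\frac2\tau\Big)\bar J\le\Big(1+\frac1\tau\Big)\rho mt+O(1).
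$$

Since $I=V=0$, this proves the theorem. ∎

Theorems 1, 3 and 4 together give the main result.

**Theorem 5.** *There is a constant $c$, depending only on $R$, $L$ and $C$, with the following property. For $2\le n\le M$, put*

$$
\varepsilon=c\Big(\big(\tfrac{\ln n}{n}\big)^{1/3}+T^{-1/2}\Big).
$$

1. *Some jamming strategy forces $\ell\ge(1-\varepsilon)\dfrac{2\Lambda m}{M+n}$ on every reactive policy.*
2. *Some collision-free reactive policy has $\ell\le(1+\varepsilon)\dfrac{2\Lambda m}{M+n}$ against every jamming strategy.*

*Proof.* If $\varepsilon\ge1$, the first claim is trivial and the second follows from Theorem 1. By taking $c$ large, we may therefore assume that $n$ and $T$ exceed any constants depending on $R$, $L$ and $C$. Let $\tau=\lfloor(n/(32\ln n))^{1/3}\rfloor$.

For the first claim, apply Theorem 3 with period $\min\{\tau,\lfloor\sqrt T\rfloor\}$.

For the second claim there are three cases. If $M\ge\tau n$, band splitting gives $\ell\le(1+1/\tau)\ell_0$. If $M-n<n/\tau$, it gives $\ell\le\Lambda m/n\le(1+1/(2\tau))\ell_0$. Otherwise $M+1\le\tau n\le n^2$, and Theorem 4 applies. ∎

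## VI. Comparison with Uniform Hopping

Say that a policy has *uniform destinations* if every newcomer's channel is uniform on all $M$ channels, independently of the past and of the other newcomers. The rule for when to hop is arbitrary. All policies in [1] are of this kind. Random jamming scans a new uniformly random set of $m$ channels in each slot.

**Proposition 1.** *Let $T\to\infty$ and $n/M\to\rho\in(0,1)$. Against random jamming, any sequence of policies with uniform destinations satisfies*

$$
\liminf\frac{\ell}{\ell_0}\ \ge\ \frac{1+\rho}2\Big(1+\frac{R+C}\Lambda\cdot\frac\rho{1-\rho}\Big). \tag{8}
$$

*Proof.* In slot $s$, let $i_s$ and $j_s$ be the numbers of inactive and jammed users. Let $x_s$ be the number of channels without an incumbent. Define $\Phi(x)=\sum_{y=1}^x(M/y-1)$, which is nondecreasing on $[0:M]$.

Reveal the newcomers' channels one at a time. Call a channel *open* if it has no incumbent and has not yet been chosen. When $x$ channels are open, the next newcomer misses them with probability $1-x/M$. This also equals the expected decrease of $\Phi(x)$.

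The number of inactive users is at least the number of misses. The final number of open channels is at most $M-n+i_s$. Hence

$$
E\,i_s\ge E\big[\Phi(x_s)-\Phi(M-n+i_s)\big].
$$

Since $x_{s+1}\ge M-n+i_s+j_s$ and $j_s\le m$,

$$
\Phi(x_{s+1})-\Phi(M-n+i_s)\ge j_s\Big(\frac M{M-n+m+i_s}-1\Big).
$$

Under random jamming, $E[j_s\mid i_s]=(n-i_s)/T$. Summing over $s$ and using $x_1=M$, we obtain $\bar I\ge\sum_{s\le t}E\,g(i_s)$, where

$$
g(i)=\frac{(n-i)(n-m-i)}{T(M-n+m+i)}.
$$

With $y=M-n+m+i$, we have $Tg=M(M+m)/y+y-2M-m$, so $g$ is convex. Thus $a=\bar I/t$ satisfies $a\ge g(a)$ for every $t$.

Also $\bar J/t=(n-a)/T$. So $T$ times the loss per user-slot up to time $t$ is at least

$$
\Lambda\Big(1-\frac an\Big)+(R+C)\frac{Ta}n .
$$

Along any subsequence on which this quantity is bounded, $a=o(n)$. Then $Ta/n\ge Tg(a)/n\to\rho/(1-\rho)$. Dividing by $T\ell_0\to2\Lambda/(1+\rho)$ gives (8). ∎

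The right side of (8) diverges as $\rho\to1$. For the rewards $R=C=5$ and $L=20$ used in [1], it exceeds one exactly when $\rho>1/2$, and it equals $3.8$ at $\rho=0.9$. Above half load in this limit, choosing the destinations well is therefore worth more than any rule for choosing when to hop.

**Remark 2.** The gain is visible at the network size of [1] and with its discounted reward. Theorem 1 holds at every horizon. When $n$ divides $M$, summation by parts therefore gives an expected discounted reward of at least $(R-\ell_0)/(1-\gamma)$, averaged over the users, for every discount factor $\gamma$.

Take the rewards above with $M=60$, $m=5$, $\gamma=0.9$ and $n=30$. The guarantee is $50/3\approx16.67$. A single user at the equilibrium of [1], where $K^*=5$, obtains

$$
\frac{\sum_{k=0}^5\gamma^k(30-5k)/12-2.5\gamma^5}{1-\sum_{k=1}^6\gamma^k/12-\gamma^6/2}\approx15.55 .
$$

Thirty users who split the band thus do better on average than one user who has the whole band at that equilibrium. The guarantee concerns the average, since the jammer may concentrate on a few sub-bands.

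**Remark 3.** Collisions are not the only cost of uniform destinations. Let $m=1$, and suppose that a blocked user could retry at once and for free. Minimal hopping against the basic sweep is then Warrington's random juggling chain. By [12, Theorem 5], the stationary weight of a state is the product, over the users, of one plus the number of free channels that come after that user's channel in the next $M$ scans.

For $M=4$ and $n=2$, the states that produce a jam have weights $9,6,3$, and the others have weights $4,2,1$. A scan is then a jam with probability $18/25$, whereas band splitting guarantees $2/3$.

## VII. Conclusion

For $n\le M$, the minimax long-run loss of reactive hopping is $(1+o(1))\,2(R+L+C)m/(M+n)$ as $n$ and $M/m$ grow. The random-phase sweep enforces this value, and band splitting or delayed return attains it. When $n$ divides $M$, coordination, learning and a common secret key give reactive users no asymptotic advantage over a fixed public division of the band.

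We have not determined the value when voluntary hops and arbitrary destinations are both allowed. Inequality (1) bounds from below the number of voluntary hops needed for any reduction in jams. For $T\ge\Lambda/(R+C)$, random jamming forces a loss of at least $\Lambda/T$ on every policy. Voluntary hops can therefore improve on the reactive value by a factor of at most $2/(1+\rho)$ asymptotically. Finding the exact factor remains open.
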